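# Data Compression using Higher-Order Digital Nets: Exact Convergence Rates and Fast Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Monte Carlo data compression replaces the mean squared error on $N$ data points by a weighted sum over $L$ fixed nodes. For models of mixed smoothness $\alpha$, the published convergence rates are below $1$ for digital nets and below $\alpha/2$ for rank-1 lattices, and no lattice can exceed $\alpha/2$. We show that different weights reverse this ranking. Digital nets of order $r\ge2$ guarantee the rate $\frac12+\frac{r}{r+2}(\alpha-1)$, this exponent is exact for the class of such nets, and the weights can be computed in $O((N+L)(\log L)^d)$ operations. For large $r$, explicit nets come arbitrarily close to the best rates that data-independent nodes allow, both in Korobov spaces and in Wiener algebras. In weighted Korobov spaces, a single random net attains the optimal rate with constants independent of the dimension.

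## 1. Introduction

Suppose we are given points $\mathbf x_1,\dots,\mathbf x_N\in[0,1]^d$, $d\ge2$, with responses $y_1,\dots,y_N\in\mathbb R$. Fitting a model $f_\theta$ by (regularized) least squares requires many evaluations of
$$e(f_\theta)=\frac1N\sum_{n=1}^N\bigl(f_\theta(\mathbf x_n)-y_n\bigr)^2,$$
and each evaluation is a pass through all the data. Dick and Feischl [5] suggested fixing nodes $\mathcal Z=\{\mathbf z_0,\dots,\mathbf z_{L-1}\}$ with $L\ll N$ and working instead with
$$\operatorname{app}_L(f_\theta)=\frac1L\sum_{\ell=0}^{L-1}W_\ell\, f_\theta^2(\mathbf z_\ell)-\frac2L\sum_{\ell=0}^{L-1}W'_\ell\, f_\theta(\mathbf z_\ell)+\frac1N\sum_{n=1}^Ny_n^2 .$$
The weights depend on the data but not on $\theta$, so they are computed only once.

We speak of *rate* $\kappa$ if the error is $O(L^{-\kappa+\varepsilon})$ for every $\varepsilon>0$. For models of mixed smoothness $\alpha$ and digital nets of order $\alpha$, the rate proved in [5] is $\alpha/(\alpha+1)$. Gnewuch, Harsha and Wnuk [9] used rank-1 lattices. They obtained the rate $\frac{\alpha-1}2+\frac1{8\alpha}$ in Korobov spaces and $\frac\alpha2-\frac14$ in Wiener algebras, and their comparison favors lattices for all integers $\alpha>2$.

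These bounds concern particular weights. We ask what the point sets themselves can achieve, and at what cost. Our answers are as follows.

- For $\alpha>1$, every family of digital nets of order $r\ge2$ with quality parameter $t=o(\log L)$ has the rate
$$\kappa(\alpha,r)=\frac12+\frac r{r+2}(\alpha-1).\tag{1.1}$$
This needs neither randomization nor periodicity, and the weights cost $O((N+L)(\log L)^d)$ operations (Theorems 3.3 and 3.5).
- The exponent (1.1) is exact. There are such families on which no weights do better (Theorem 3.6).
- In Wiener algebras, all nets of sufficiently high order have a rate arbitrarily close to $\alpha$ (Theorem 3.8).
- In weighted Korobov spaces, one random digital net has the rate $\alpha-\frac12$ with constants independent of $d$ (Theorem 3.9).

No weights on a rank-1 lattice give a rate above $\alpha/2$, whereas $\kappa(\alpha,3)>\alpha/2$. As $r\to\infty$, (1.1) tends to $\alpha-\frac12$. The rates $\alpha-\frac12$ and $\alpha$ are optimal among all data-independent nodes.

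Both lattices and nets are groups, and both alias pairs of frequencies of size about $\sqrt L$. An aliased Fourier coefficient is lost. The Walsh expansion of a smooth function, however, is redundant: each coefficient of the derivative reappears at many higher frequencies. We show that a higher-order net cannot alias all these copies.

Let us describe the closest earlier work. Compression with fixed nodes is dual to uniform approximation from function values. The optimal exponent $\alpha-\frac12$ is known for sparse grids, which [5] mentions as an alternative, and for unions of several lattices or shifted lattices [3, 7, 10]. The barrier $\alpha/2$ for one lattice goes back to Smolyak; see [2]. Approximation from one digital net was studied in Walsh spaces in [6, 15]. Recent methods take medians over several random nets [14] or combine a net with a sparse grid [11]. We know of no published worst-case bound for a single digital net that passes half the smoothness. Our starting point, the expansion of integrated Walsh functions, is due to Fine [8] and underlies Dick's theory of higher-order nets [4]. Nodes that depend on the data lead to a different problem, in which better rates are possible; see [12, 13].

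Section 2 derives the weights. Section 3 analyzes their error and cost, proves sharpness, and then treats Wiener algebras and high dimensions. Section 4 compares nets with lattices. Our results are asymptotic, and we make no claim about performance for small $L$.

## 2. Derivation of compression weights

The two sums to be compressed have the form $\frac1N\sum_nc_ng(\mathbf x_n)$, with $(g,c_n)=(f_\theta^2,1)$ or $(f_\theta,y_n)$. Put $\bar c=\frac1N\sum_n|c_n|$. Given a linear reconstruction $Rg=\sum_\ell g(\mathbf z_\ell)\varphi_\ell$, we choose $W_\ell=\frac LN\sum_nc_n\varphi_\ell(\mathbf x_n)$. Then
$$\Bigl|\frac1N\sum_nc_ng(\mathbf x_n)-\frac1L\sum_\ell W_\ell\, g(\mathbf z_\ell)\Bigr|\le\bar c\,\|g-Rg\|_\infty .\tag{2.1}$$
It remains to construct $R$.

### 2.1. Digital nets and Walsh functions

We work in base 2 and write $[d]=\{1,\dots,d\}$. For $\mathbf k\in\mathbb N_0^d$ and $\mathbf x\in[0,1)^d$ let $k_i=\sum_{j\ge1}k_{i,j}2^{j-1}$ and $x_i=\sum_{j\ge1}x_{i,j}2^{-j}$. We call $j$ the *position* of a digit and denote digitwise addition by $\oplus$. Put
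$$\operatorname{wal}_{\mathbf k}(\mathbf x)=(-1)^{\sum_{i,j}k_{i,j}x_{i,j}},\qquad \widehat g(\mathbf k)=\int g\operatorname{wal}_{\mathbf k}.$$
Step functions are extended to $x_i=1$ by continuity.

Let $\mu(k)$ be the position of the leading digit of $k$, with $\mu(0)=0$. The *shape* of $\mathbf k$ is $\mathbf a=(\mu(k_i))_{i\in[d]}$, and its *level* is $|\mathbf a|=\sum_ia_i$. The frequencies of shape at most $\mathbf a$ form a group $B_{\mathbf a}$ of size $2^{|\mathbf a|}$. We write $P_K$ for the Walsh projection onto a set $K$ of frequencies, and $\Delta_{\mathbf a}$ for the projection onto the frequencies of shape exactly $\mathbf a$.

Let $\mu_r(\mathbf k)$ be the sum, over all coordinates, of the positions of the $r$ highest nonzero digits (of all nonzero digits, if there are fewer). Thus $\mu_1$ is the level, and
$$\mu_r(\mathbf k)\le r\mu_1(\mathbf k),\qquad\mu_r(\mathbf k\oplus\mathbf h)\le\mu_r(\mathbf k)+\mu_r(\mathbf h).$$

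A digital net with $L=2^m$ points is given by the rows $\mathfrak c_{i,j}\in\mathbb F_2^m$ of its generating matrices. Identifying $\ell$ with a vector in $\mathbb F_2^m$, the $j$-th digit of $z_{\ell,i}$ is $\mathfrak c_{i,j}\cdot\ell$. Except in Theorem 3.9, only finitely many rows are nonzero. The *syndrome* $\sigma(\mathbf k)=\sum_{i,j}k_{i,j}\mathfrak c_{i,j}$ satisfies $\operatorname{wal}_{\mathbf k}(\mathbf z_\ell)=(-1)^{\sigma(\mathbf k)\cdot\ell}$.

The net is an *order $r$ digital $(t,m,d)$-net* if
$$\sigma(\mathbf k)\ne0\quad\text{whenever}\quad0<\mu_r(\mathbf k)\le rm-t.\tag{2.2}$$
For all $r$ and $d$, digit interlacing gives such nets explicitly, with $t$ independent of $m$ [4].

Put $m_0=m-\lceil t/r\rceil$. If $|\mathbf a|\le m_0$, then $\sigma$ is injective on $B_{\mathbf a}$, and every dyadic box with side lengths $2^{-a_i}$ contains exactly $L2^{-|\mathbf a|}$ nodes.

The samples determine the numbers
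$$\widetilde g(\mathbf k):=\frac1L\sum_\ell g(\mathbf z_\ell)\operatorname{wal}_{\mathbf k}(\mathbf z_\ell)=\sum_{\sigma(\mathbf h)=\sigma(\mathbf k)}\widehat g(\mathbf h),\tag{2.3}$$
where the second equality holds if the Walsh series converges absolutely to $g$. We call $\mathbf k$ *isolated* in a finite set $K\ni\mathbf k$ if no other element of $K$ has the same syndrome. In that case
$$\widetilde g(\mathbf k)-\widehat g(\mathbf k)=\widetilde{(g-P_Kg)}(\mathbf k).\tag{2.4}$$

From each syndrome class that contains a frequency of level at most $m_0$, choose one frequency of smallest level. These form a set $K_0$. Our first reconstruction is
$$Qg=\sum_{\mathbf k\in K_0}\widetilde g(\mathbf k)\operatorname{wal}_{\mathbf k}.$$

### 2.2. Reconstruction of derivatives

For positive integers $M>2d+2$ and $q$, let
$$\mathcal S=\{\mathbf a\in(q\mathbb N_0)^d:|\mathbf a|=Mq\},\qquad K=\bigcup_{\mathbf a\in\mathcal S}B_{\mathbf a},\qquad m_1=(M-d)q.\tag{2.5}$$
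This is a step hyperbolic cross with very wide steps, so that $S=|\mathcal S|$ depends only on $M$ and $d$. Rounding shapes up to multiples of $q$ shows that $K$ contains every frequency of level at most $m_1$.

We choose
$$q=\Bigl\lfloor\frac{rm-t}{(r+2)M}\Bigr\rfloor,\qquad m_2=m_1-(d+1)q,\qquad m_3=m_2-q,$$
and assume $q\ge dS$. Note that $Mq\le m_0$.

Let $u\subseteq[d]$, and let $\mathbf k\in\mathbb N_0^u$, extended by zero, have level at most $m_2$. For $q\le j\le q+S$, let $\boldsymbol\xi_j$ have a single nonzero digit in each coordinate $i\in u$, at position $\mu(k_i)+j$, and vanish outside $u$. Then $\boldsymbol\xi_j$ and $\mathbf k\oplus\boldsymbol\xi_j$ have the same shape, of level at most $m_2+d(q+S)\le m_1$.

**Lemma 2.1.** *At least one of the frequencies $\mathbf k\oplus\boldsymbol\xi_j$, $q\le j\le q+S$, is isolated in $K$.*

*Proof.* Otherwise each of them has the syndrome of some $\mathbf h_j\in K$ different from it. There are $S+1$ indices, so $\mathbf h_j,\mathbf h_{j'}\in B_{\mathbf a}$ for some $j<j'$ and $\mathbf a\in\mathcal S$.

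Since $\sigma$ is injective on $B_{\mathbf a}$, we have $\mathbf k\oplus\boldsymbol\xi_{j'}\notin B_{\mathbf a}$. The frequency $\boldsymbol\xi_j\oplus\boldsymbol\xi_{j'}$ has the same shape, so it is not in $B_{\mathbf a}$ either. Hence
$$\mathbf v=\boldsymbol\xi_j\oplus\boldsymbol\xi_{j'}\oplus(\mathbf h_j\oplus\mathbf h_{j'})$$
is nonzero and has syndrome zero. But $\mu_r(\mathbf v)\le2m_1+rMq\le(r+2)Mq\le rm-t$, contradicting (2.2). ∎

Fix such an isolated frequency and call it $\mathbf k^+$. It determines $u$, which is its support, and it determines $\mathbf k$.

Let $\omega_b(x)=\pm1$ according as the $b$-th digit of $x$ is $0$ or $1$. The triangle wave with period $2^{1-b}$, range $[0,2]$ and value $0$ at the origin is
$$\tau_b=1-\sum_{j>b}2^{b-j}\omega_b\omega_j.\tag{2.6}$$
For $b>\mu(k)$ we have $\int_0^x\operatorname{wal}_k\omega_b=2^{-b-1}\operatorname{wal}_k(x)\tau_b(x)$, which vanishes at $0$ and $1$.

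Let $D_ug$ be the mixed derivative $(\prod_{i\in u}\partial_i)g$, integrated over the variables outside $u$. We norm the space $H^1$ of mixed smoothness one by $\|g\|_{H^1}^2=\sum_u\|D_ug\|_2^2$. Then $g\mapsto(D_ug)_u$ is an isometry onto $\bigoplus_uL_2([0,1]^u)$. With $\tau_{\mathbf k}(\mathbf x)=\prod_{i\in u}\tau_{\mu(k_i^+)}(x_i)$, integration by parts gives
$$(-2)^{|u|}2^{\mu_1(\mathbf k^+)}\,\widehat g(\mathbf k^+)=\langle D_ug,\operatorname{wal}_{\mathbf k}\tau_{\mathbf k}\rangle.\tag{2.7}$$

This is a triangular system for the Walsh coefficients of $D_ug$. To solve it approximately, define
$$Y_ug=\sum_{\mathbf k}(-2)^{|u|}2^{\mu_1(\mathbf k^+)}\widetilde g(\mathbf k^+)\operatorname{wal}_{\mathbf k},\qquad U\psi=\sum_{\mathbf k}\langle\psi,\operatorname{wal}_{\mathbf k}(\tau_{\mathbf k}-1)\rangle\operatorname{wal}_{\mathbf k}.$$
Both sums run over $\mathbf k\in\mathbb N_0^u$ of level at most $m_2$. Let $Tg\in H^1$ be given by
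$$D_uTg=\sum_{\nu=0}^{M-1}(-U)^\nu\, Y_ug,\qquad u\subseteq[d].$$

### 2.3. The algorithm

Let $\pi_j$ be the $L_2(0,1)$-orthogonal projection onto functions that are polynomials of degree less than $\alpha$ on each dyadic interval of length $2^{-j}$. Put $\pi_{-1}=0$ and $\delta_{\mathbf j}=\bigotimes_{i\in u}(\pi_{j_i}-\pi_{j_i-1})$. The formula
$$D_u\Pi g=\sum_{\mathbf j\in\mathbb N_0^u,\ |\mathbf j|\le m_3}\delta_{\mathbf j}D_ug$$
defines an orthogonal projection $\Pi$ in $H^1$. Its range $V$ is a sparse grid space of splines.

**Algorithm 1.**

1. Put $v_0=0$ and $J=\lceil2\alpha M\rceil$.
2. For $\nu=0,\dots,J-1$, put $v_{\nu+1}=v_\nu+\Pi T(g-v_\nu)$.
3. Put $Rg=v_J+Q(g-v_J)$, and use the weights of (2.1).

The map $R$ is linear and uses $g$ only on $\mathcal Z$. The last step corrects a high-order approximation by a low-order one, as is also done in [11].

## 3. Error and cost analysis

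All functions are real-valued. Let $H^\alpha$ be the $d$-fold Hilbert tensor product of the Sobolev space $H^\alpha(0,1)$. For weights $1\ge\gamma_1\ge\gamma_2\ge\dots>0$, put $r_\alpha(\boldsymbol\gamma,\mathbf h)=\prod_{h_i\ne0}|h_i|^{2\alpha}/\gamma_i$. If $g_{\mathbf h}$ are the Fourier coefficients of $g$, the Korobov space and the Wiener algebra have the norms
$$\|g\|_{H_{\alpha,\boldsymbol\gamma,d}}^2=\sum_{\mathbf h\in\mathbb Z^d}r_\alpha(\boldsymbol\gamma,\mathbf h)|g_{\mathbf h}|^2,\qquad\|g\|_{\mathcal A_{\alpha,\boldsymbol\gamma,d}}=\sum_{\mathbf h\in\mathbb Z^d}\sqrt{r_\alpha(\boldsymbol\gamma,\mathbf h)}\,|g_{\mathbf h}|.$$
We have continuous embeddings $\mathcal A_{\alpha,\boldsymbol\gamma,d}\subset H_{\alpha,\boldsymbol\gamma,d}\subset H^\alpha$.

For one of these spaces $F$, the error of the best weights for the worst data is
$$\operatorname{err}(\mathcal Z,F)=\sup_{\text{data},\ \bar c\le1}\ \inf_W\ \sup_{\|g\|_F\le1}\Bigl|\frac1N\sum_nc_ng(\mathbf x_n)-\frac1L\sum_\ell W_\ell\, g(\mathbf z_\ell)\Bigr|.$$
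By a standard duality argument,
$$\operatorname{err}(\mathcal Z,F)=\sup\{\|g\|_\infty:\|g\|_F\le1,\ g|_{\mathcal Z}=0\}.\tag{3.1}$$
For "$\ge$", take a single data point. For "$\le$", restrict the data functional to the functions vanishing on $\mathcal Z$ and extend it by the Hahn–Banach theorem. The extension differs from the data functional by a combination of evaluations at the nodes.

Constants in $\lesssim$ never depend on $m$, $t$, the net, the data or the function. We write $A\lessapprox B$ if $A\le Cm^CB$ for such a constant $C$.

### 3.1. Aliasing errors

In this subsection $r\ge2$, $t\le m$, and $m$ is large. Tensorizing the Poincaré inequality gives
$$\|\Delta_{\mathbf a}g\|_2\lesssim2^{-|\mathbf a|}\|g\|_{H^1}.\tag{3.2}$$
In particular, the Walsh series of $g\in H^1$ converges absolutely and uniformly to $g$.

**Lemma 3.1.** *For $g\in H^1$ we have $\|g-Qg\|_\infty\lessapprox2^{-m_0/2}\|g\|_{H^1}$.*

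*Proof.* By (2.3), $\|g-Qg\|_\infty\le2\sum_{\mathbf k\notin K_0}|\widehat g(\mathbf k)|$.

Let $\mathbf k\notin K_0$ have shape $\mathbf a$ and level $l\le m_0$. It shares its syndrome with a different frequency in some $B_{\mathbf b}$ with $|\mathbf b|=l$. So $\sigma$ is not injective on $B_{\mathbf a}\oplus B_{\mathbf b}=B_{\max(\mathbf a,\mathbf b)}$, which forces $|\max(\mathbf a,\mathbf b)|>m_0$. Therefore $\sigma(B_{\mathbf a})+\sigma(B_{\mathbf b})$ has dimension at least $m_0$, and $\sigma(B_{\mathbf a})\cap\sigma(B_{\mathbf b})$ has dimension at most $2l-m_0$.

Summing over $\mathbf a$ and $\mathbf b$, there are $\lessapprox2^{2l-m_0}$ such frequencies of level $l$. By Cauchy–Schwarz and (3.2), they contribute $\lessapprox2^{-m_0/2}\|g\|_{H^1}$. A level $l>m_0$ contributes $\lesssim l^d2^{-l/2}\|g\|_{H^1}$. Now sum over $l$. ∎

**Lemma 3.2.** *For $g\in H^1$ and $v\in V$,*
$$\|Tg\|_{H^1}\lessapprox\|g\|_{H^1},\qquad\|v-Tv\|_{H^1}\lessapprox2^{-q}\|v\|_{H^1}.$$

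*Proof.* Write $\|\psi\|_{\mathcal Z}^2=\frac1L\sum_\ell\psi(\mathbf z_\ell)^2$. A dyadic box of shape $\mathbf a$ with $|\mathbf a|>m_1$ contains at most $L2^{-m_1}$ nodes. Hence
$$\|g-P_Kg\|_{\mathcal Z}\le\sum_{|\mathbf a|>m_1}2^{(|\mathbf a|-m_1)/2}\|\Delta_{\mathbf a}g\|_2\lessapprox2^{-m_1}\|g\|_{H^1}.$$
The frequencies $\mathbf k^+$ have distinct syndromes, so their Walsh functions are orthonormal on $\mathcal Z$. Let $P$ be the projection onto the levels up to $m_2$. By (2.4), (2.7) and Bessel's inequality,
$$Y_ug=(P+U)D_ug+\zeta,\qquad\|\zeta\|_2\lesssim2^{m_2+dq}\|g-P_Kg\|_{\mathcal Z}\lessapprox2^{-q}\|g\|_{H^1}.$$

Group the frequencies $\mathbf k$ according to the shapes of $\mathbf k$ and $\mathbf k^+$. There are $O(m^d)$ groups. Within one group, (2.6) shows that the functions $\operatorname{wal}_{\mathbf k}(\tau_{\mathbf k}-1)$ have disjoint spectra, and their norms are at most $2^d$. Thus $\|U\|_{L_2\to L_2}\lessapprox1$.

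Every frequency of $\operatorname{wal}_{\mathbf k}(\tau_{\mathbf k}-1)$ has level at least $\mu_1(\mathbf k)+q$. So $U$ lowers the maximal level by at least $q$, and $U^MP=0$. Writing $P+U=(I+U)P+U(I-P)$, we obtain
$$D_uTg=PD_ug+\sum_{\nu<M}(-U)^\nu\bigl(U(I-P)D_ug+\zeta\bigr).$$
Since $M$ is constant, this gives
$$\|g-Tg\|_{H^1}\lessapprox2^{-q}\|g\|_{H^1}+\max_u\|(I-P)D_ug\|_2,$$
and the first claim follows.

For the second claim, the Poincaré inequality and the inverse inequality for polynomials yield
$$\|\Delta_{\mathbf a}\delta_{\mathbf j}\|_{L_2\to L_2}\lesssim\prod_{i\in u}\min(1,2^{j_i-a_i})\le2^{|\mathbf j|-|\mathbf a|}.$$
Summing over $|\mathbf j|\le m_3$ and $|\mathbf a|>m_2$ shows that $\|(I-P)D_uv\|_2\lessapprox2^{-q}\|v\|_{H^1}$. ∎

### 3.2. Error analysis for Sobolev and Korobov spaces

**Theorem 3.3.** *Let $\alpha>1$, $r\ge2$ and $\varepsilon>0$. There is a constant $C=C(d,\alpha,r,\varepsilon)$ such that every order $r$ digital $(t,m,d)$-net admits a linear reconstruction $R$ with*
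$$\|g-Rg\|_\infty\le C\,2^{\alpha t}L^{-\kappa(\alpha,r)+\varepsilon}\|g\|_{H^\alpha},\qquad g\in H^\alpha.$$
*If $t\le m$ and $m$ is large, $R$ is given by Algorithm 1 with a constant $M$. Otherwise one can take $R=0$.*

*Proof.* If $t>m$ or $m$ is bounded, the claim follows from $\|g\|_\infty\lesssim\|g\|_{H^\alpha}$. So let $t\le m$. Then $q\asymp m$.

The usual estimate for piecewise polynomial approximation, tensorized, gives $\|\delta_{\mathbf j}D_ug\|_2\lesssim2^{-(\alpha-1)|\mathbf j|}\|g\|_{H^\alpha}$. Therefore
$$\|g-\Pi g\|_{H^1}\lessapprox2^{-(\alpha-1)m_3}\|g\|_{H^\alpha}.$$
The functions $e_\nu=\Pi g-v_\nu$ lie in $V$ and satisfy
$$e_{\nu+1}=\Pi(I-T)e_\nu-\Pi T(g-\Pi g).$$
By Lemma 3.2, for large $m$ the first term has norm at most $2^{-q/2}\|e_\nu\|_{H^1}$, and the second has norm $\lessapprox\|g-\Pi g\|_{H^1}$. Since $Jq/2\ge\alpha m_3$, we conclude that $\|g-v_J\|_{H^1}\lessapprox2^{-(\alpha-1)m_3}\|g\|_{H^\alpha}$.

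Lemma 3.1, applied to $g-v_J$, now gives
$$\|g-Rg\|_\infty\lessapprox2^{-m_0/2-(\alpha-1)m_3}\|g\|_{H^\alpha}.$$
Finally, $m_0\ge m-t$ and $m_3\ge\bigl(1-\frac{2d+2}M\bigr)\frac{rm}{r+2}-t-M$. It suffices to choose $M$ with $(\alpha-1)(2d+2)/M<\varepsilon$. ∎

Combining this with (2.1) gives the bound for the loss.

**Corollary 3.4.** *For arbitrary data and all $f_\theta$ with $f_\theta,f_\theta^2\in H^\alpha$, the resulting weights satisfy*
$$|e(f_\theta)-\operatorname{app}_L(f_\theta)|\le C\,2^{\alpha t}L^{-\kappa(\alpha,r)+\varepsilon}\Bigl(\|f_\theta^2\|_{H^\alpha}+\frac2N\sum_n|y_n|\;\|f_\theta\|_{H^\alpha}\Bigr).$$

### 3.3. Precomputation of the compression weights

We count arithmetic operations and operations on words of $O(m)$ bits.

**Theorem 3.5.** *The weights of Corollary 3.4 can be computed from the data and the net in $O((N+L)(\log L)^d)$ operations, with a constant depending only on $d,\alpha,r,\varepsilon$.*

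*Proof.* There are $O(Lm^{d-1})$ frequencies of level at most $m_0$. Entering their syndromes into a table indexed by $\mathbb F_2^m$ yields $K_0$, the isolated elements of $K$, and all $\mathbf k^+$, at cost $O(Lm^d)$.

Next we count the operations needed to compute $\frac1N\sum_nc_n(Rg)(\mathbf x_n)$ from the values $g(\mathbf z_\ell)$.

- One fast Walsh–Hadamard transform gives all numbers (2.3).
- The matrix entries of $U$ are explicit by (2.6). The entry in row $\mathbf k$ and column $\mathbf h$ vanishes unless each $k_i$ is a truncation of $h_i$. So each column has $O(m^d)$ nonzero entries, and the rest of $T$ costs $\lessapprox2^{m_2}$.
- Applying $\Pi$ requires $O(m^{2d})$ projections of a step function of shape $\mathbf a$ onto piecewise polynomials of shape $\mathbf j$. We treat one coordinate at a time, starting with those where $j_i\le a_i$. All intermediate arrays then have size $O(2^{m_2})$. Including the integrations that invert $D_u$, the cost is $\lessapprox2^{m_2}$.
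- Each $v_\nu$ is a sum of $O(m^d)$ piecewise polynomials on full grids. So is $Q(g-v_J)$, after one Walsh–Hadamard transform per shape, at total cost $O(Lm^d)$. Evaluation at a node or a data point then costs $O(m^d)$.

Since $2^{m_2}\le L^{r/(r+2)}$ and $J$ is constant, this is a sequence of $O((N+L)m^d)$ additions and scalar multiplications. It computes a linear form whose coefficients are $W_\ell/L$. Performing the transposed operations in reverse order produces all these coefficients at the same order of cost; cf. [1]. ∎

### 3.4. Sharpness of the exponent

If $t=O(\log m)$, the factor $2^{\alpha t}$ in Theorem 3.3 is at most a power of $\log L$. The next result therefore shows that (1.1) is the exact rate guaranteed by order $r$.

**Theorem 3.6.** *Let $d,r\ge2$. For every large $m$ there is an order $r$ digital $(t,m,d)$-net $\mathcal Z$ with $t=O(\log m)$ such that, for every $\alpha>1$,*
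$$\operatorname{err}(\mathcal Z,H_{\alpha,\boldsymbol\gamma,d})\gtrsim L^{-\kappa(\alpha,r)}.$$

*Proof.* Put $a=\lceil rm/(r+2)\rceil$, so that $2a\ge m$ and $a+2a/r\ge m$.

*Construction of the net.* Rows with $j>rm$ are zero. Choose independently and uniformly the rows $\mathfrak c_{i,j}$ with $i\ge3$, $j\le rm$, and those with $i\le2$, $j\le a+1$. For $a+1<j\le rm$ put
$$\mathfrak c_{1,j}=\mathfrak c_{1,a+1}+\sum_{l\le a}\epsilon_{j,l}\,\mathfrak c_{2,l},\qquad\mathfrak c_{2,j}=\mathfrak c_{2,a+1}+\sum_{l\le a}\epsilon'_{j,l}\,\mathfrak c_{1,l},\tag{3.3}$$
with independent random bits $\epsilon_{j,l},\epsilon'_{j,l}$.

Consider the frequencies with $0<\mu_r(\mathbf k)\le rm-t$. The positions counted by $\mu_r$ can be chosen in at most $E=(rm+1)^{rd}$ ways. Once they are fixed, at most $\mu_r(k_i)/r$ digits of $k_i$ remain free. So there are at most $E2^{m-t/r}$ such frequencies.

Given the bits, $\sigma(\mathbf k)$ is a combination of independent uniform rows. It vanishes with probability $2^{-m}$ unless all coefficients of this combination vanish. Call the latter event *degenerate*, and call a digit *high* if it is nonzero and its position exceeds $a$. Degeneracy requires that $k_1$ and $k_2$ each have an even number of high digits, not both zero. There are two cases.

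- If both have high digits, the coefficients of the $2a$ rows $\mathfrak c_{1,l},\mathfrak c_{2,l}$, $l\le a$, are independent and uniform. Degeneracy has probability at most $2^{-2a}\le2^{-m}$.
- If only $k_1$ has high digits, degeneracy has probability at most $2^{-a}$, and it requires all nonzero digits of $k_1$ to be high. Then at most $(\mu_r(k_1)-2a)/r$ digits of $k_1$ are free. Indeed, $\mu_r(k_1)\ge2a$, and if any digits are free there are at most $\mu_r(k_1)/r-a$ of them. So there are at most $E2^{m-t/r-2a/r}$ such frequencies. The case of $k_2$ is symmetric.

The expected number of violations of (2.2) is thus at most $4E2^{-t/r}$. This is less than $1$ for a suitable $t=O(\log m)$. Fix a net without violations.

*Construction of a function vanishing on the net.* Take a smooth $\phi_0:\mathbb R\to[0,1]$ that is symmetric about $\frac12$, supported in $[\frac18,\frac78]$, and equal to $1$ on $[\frac15,\frac45]$. Put $\phi(s)=\phi_0(s+2^{a-rm-1})$ and $\Phi(x)=\phi(\{2^ax\})$.

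If $x$ has $rm$ digits, flipping all digits at positions $a+1,\dots,rm$ leaves $\Phi(x)$ unchanged. By (3.3), $\Phi(z_{\ell,1})$ therefore depends only on the first $a$ digits of $z_{\ell,2}$, and vice versa. So there are functions $\Psi_1,\Psi_2$ with values in $[0,1]$, constant on dyadic intervals of length $2^{-a}$, such that
$$\Phi(z_{\ell,2})=\Psi_1(z_{\ell,1}),\qquad\Phi(z_{\ell,1})=\Psi_2(z_{\ell,2})\qquad\text{for all }\ell.$$

By (2.2), $\mathfrak c_{2,a+1}\ne\mathfrak c_{2,a+2}$. Hence some $\ell_0$ has $\{2^az_{\ell_0,2}\}\in[\frac14,\frac34)$, and so $\Psi_1(z_{\ell_0,1})=1$.

The groups $G_i=\{\ell:z_{\ell,i}<2^{-a}\}$, $i=1,2$, have size $2^{m-a}$. Put $X=\ell_0+G_1+G_2$. Let $\Omega_i$ be the union of the dyadic intervals of length $2^{-a}$ that contain some $z_{\ell,i}$ with $\ell\in X$. It consists of at most $2^{m-a}$ intervals, and $z_{\ell,i}\in\Omega_i$ if and only if $\ell\in X$. Define
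$$g(\mathbf x)=(1_{\Omega_1}\Psi_1\Phi)(x_1)-(1_{\Omega_2}\Psi_2\Phi)(x_2).$$
At $\mathbf z_\ell$, both terms equal $\Phi(z_{\ell,1})\Phi(z_{\ell,2})$ if $\ell\in X$, and both vanish otherwise. Thus $g|_{\mathcal Z}=0$. Taking $x_2=0$ shows that $\|g\|_\infty\ge1$.

Each term is a sum of at most $2^{m-a}$ disjoint smooth bumps of width $2^{-a}$. Consequently
$$\|g\|_{H_{\alpha,\boldsymbol\gamma,d}}\lesssim2^{(m-a)/2}\,2^{a(\alpha-1/2)}\asymp L^{\kappa(\alpha,r)}.$$
For integer $\alpha$ this follows by differentiation, and for other $\alpha$ by Hölder's inequality. Now apply (3.1). ∎

### 3.5. Error analysis for Wiener algebras

In Wiener algebras the optimal rate is $\alpha$, which the embedding into $H^\alpha$ misses by $\frac12$. To close this gap we use a second kind of redundancy, which comes from continuity alone.

For a dyadic interval $I$, let $h_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Put $b_I(g)=|I|^{-1}\int gh_I$. For $j\ge1$, let $I_j^\pm$ be the two dyadic intervals of length $2^{-j}|I|$ adjacent to the midpoint of $I$. Define
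$$A_jg=\sum_I\tfrac12\bigl(b_{I_j^-}(g)+b_{I_j^+}(g)\bigr)h_I,$$
and let $A_{i,j}$ be this operator acting on the $i$-th variable. It lowers the $i$-th entry of the shape by $j$, and $\|A_{i,j}\Delta_{\mathbf a}g\|_\infty\le\|\Delta_{\mathbf a}g\|_\infty$.

If $k_i\ne0$, we call $\mathbf h$ an *$i$-successor* of $\mathbf k$ if it differs from $\mathbf k$ only in coordinate $i$, with $\mu(h_i)>\mu(k_i)$ and $h_i\equiv k_i \pmod{2^{\mu(k_i)-1}}$.

**Lemma 3.7.** *If $g$ is continuous and $a_i\ge1$, then*
$$\Delta_{\mathbf a}g=\sum_{j\ge1}A_{i,j}\Delta_{\mathbf a+j\mathbf e_i}g.$$
*The entries $\langle A_{i,j}\operatorname{wal}_{\mathbf h},\operatorname{wal}_{\mathbf k}\rangle$ lie in $\{0,\pm1\}$ and vanish unless $\mathbf h$ is an $i$-successor of $\mathbf k$.*

*Proof.* After taking Walsh coefficients in the other variables, we may assume $d=1$. Let $|I|=2^{1-a}$. At the midpoint of $I$, the partial sum $\sum_{l\le a+n}\Delta_lg$ jumps by
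$$-2b_I+\sum_{j=1}^n\bigl(b_{I_j^-}+b_{I_j^+}\bigr).$$
This jump tends to zero by continuity, which proves the identity.

Now let $\mu(h)=a+j$ and $h'=h\bmod2^{a-1}$. Then $\operatorname{wal}_h$ is the product of $\operatorname{wal}_{h'}$, which is constant on each such $I$, and a function of period $|I|$. Its coefficients $b_{I_j^\pm}$ equal $\pm1$. Hence $A_j\operatorname{wal}_h$ is $0$ or $\pm\operatorname{wal}_{h'+2^{a-1}}$. ∎

**Theorem 3.8.** *For all $\alpha,\varepsilon>0$ there is $r_0=r_0(d,\alpha,\varepsilon)$ such that every order $r$ digital $(t,m,d)$-net with $r\ge r_0$ and $t\le m$ satisfies*
$$\operatorname{err}(\mathcal Z,\mathcal A_{\alpha,\boldsymbol\gamma,d})\lesssim L^{-\alpha+\varepsilon}.$$

*Proof.* We may assume that $m$ is large. We use (2.5) with a large constant $M$ and now with $q=\lfloor m/(M+1)\rfloor$. A constant $w=w(M,d)$ is chosen below. Put $r_0=(M+1)(w+1)$, so that
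$$rMq+wm\le rm-t.\tag{3.4}$$
Let $g$ have norm at most $1$ and vanish on $\mathcal Z$, and put $g'=g-P_Kg$. We use the norm $\|g\|_*=\sum_{\mathbf a}\|\Delta_{\mathbf a}g\|_\infty$, which dominates the uniform norm.

*The tail.* Let $g^{(\mathbf j)}$ be the part of the Fourier series with $\mu(|h_i|)=j_i$ for all $i$. The bound for Dirichlet kernels and the definition of the norm give
$$\|g^{(\mathbf j)}\|_\infty\lesssim\min\{(1+|\mathbf j|)^d\|g\|_\infty,\ 2^{-\alpha|\mathbf j|}\}.$$
Bernstein's inequality gives $\|\Delta_{\mathbf a}g^{(\mathbf j)}\|_\infty\lesssim\prod_i\min(1,2^{j_i-a_i})\|g^{(\mathbf j)}\|_\infty$. Summing over $|\mathbf a|>m_1$ and splitting at $|\mathbf j|=m_1-q$, we get
$$\|g'\|_*\lessapprox2^{-q}\|g\|_\infty+2^{-\alpha(m_1-q)}.\tag{3.5}$$

*Labels.* A frequency $\mathbf k\in K$ is not isolated if and only if there are $\mathbf a\in\mathcal S$ and $i\in[d]$ with $\sigma(\mathbf k)\in\sigma(B_{\mathbf a})$ and $\mu(k_i)>a_i$. Call the first such pair $(\mathbf a,i)$, in a fixed order, the *label* of $\mathbf k$. Let $\mathcal N_i$ be the set of frequencies whose label has second entry $i$, and let $\mathcal N_0$ be the set of isolated ones.

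These sets are Boolean combinations of boundedly many subgroups of $B_{(m,\dots,m)}$, namely those defined by $\sigma(\mathbf k)\in\sigma(B_{\mathbf a})$ or by $\mu(k_i)\le lq$ with $0\le l\le M$. The projection onto a subgroup is an average of digital translations and hence a contraction in $L_\infty$. So each $P_{\mathcal N_i}$ has norm at most $\Lambda=\Lambda(M,d)\ge1$ with respect to $\|\cdot\|_*$.

*Isolated frequencies.* If $B_{\mathbf a}\subset K$, the function $\sum_{\mathbf k\in B_{\mathbf a}}\widetilde{g'}(\mathbf k)\operatorname{wal}_{\mathbf k}$ equals, on each box of shape $\mathbf a$, the mean of $g'$ over the nodes in that box. So it is bounded by $\|g'\|_*$. Since $\widetilde g=0$, (2.4) yields $\|P_{\mathcal N_0}g\|_*\lessapprox\|g'\|_*$.

*The other frequencies.* Put $A=\sum_{i\in[d]}\sum_{j\ge1}P_{\mathcal N_i}A_{i,j}$. Lemma 3.7 gives
$$P_Kg=AP_Kg+P_{\mathcal N_0}g+Ag',\qquad\|Ag'\|_*\le dm\Lambda\|g'\|_*.\tag{3.6}$$
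Levels in $K$ are at most $m$, so only sequences $j_1,\dots,j_n$ with sum at most $m$ contribute to $A^nP_K$. Its norm is therefore at most $\binom mn(d\Lambda)^n$.

Suppose that $A^nP_K\ne0$. Then there is a chain $\mathbf k^0,\dots,\mathbf k^n\in K$ in which each $\mathbf k^\nu$, $\nu<n$, lies in some $\mathcal N_i$ with $i\ge1$, and $\mathbf k^{\nu+1}$ is an $i$-successor of it. Assume that $\mathbf k^\nu$ and $\mathbf k^{\nu'}$, $\nu<\nu'$, have the same label $(\mathbf a,i)$. Then $\boldsymbol\xi=\mathbf k^\nu\oplus\mathbf k^{\nu'}$ has its syndrome in $\sigma(B_{\mathbf a})$. Moreover $\boldsymbol\xi\notin B_{\mathbf a}$, because $\mu(\xi_i)=\mu(k^{\nu'}_i)>a_i$. By (2.2) and (3.4), $\boldsymbol\xi$ has more than $w$ nonzero digits.

A step that raises the level by $j$ changes at most $j+1\le2j$ digits. So the levels of $\mathbf k^\nu$ and $\mathbf k^{\nu'}$ differ by more than $w/2$. As there are $dS$ labels, $n\le n_0:=dS(2m/w+1)$.

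Choose $w$ so large that, for large $m$,
$$\sum_{n\le n_0}\binom mn(d\Lambda)^n\le\Bigl(\frac{\mathrm e\,d\Lambda m}{n_0}\Bigr)^{n_0}\le2^{q/2}.$$
This is possible because $S$ and $\Lambda$ do not depend on $w$. Iterating (3.6) and using (3.5), we obtain
$$\|g\|_\infty\lessapprox2^{q/2}\|g'\|_*\lessapprox2^{-q/2}\|g\|_\infty+2^{q/2-\alpha(m_1-q)}.$$
For large $m$ the first term is absorbed by the left side. For large $M$ the second is $\lesssim L^{-\alpha+\varepsilon/2}$. The claim follows from (3.1). ∎

### 3.6. Error bounds independent of the dimension

The constants so far grow quickly with $d$. If the coordinate weights decay, a single net can avoid this dependence.

**Theorem 3.9.** *Let $\alpha>\frac12$, $\sum_{i\ge1}\gamma_i^{1/(2\alpha)}<\infty$ and $\varepsilon>0$. Let all rows $\mathfrak c_{i,j}$, $i\in[d]$, $j\ge1$, be independent and uniformly distributed. There are $C,\eta>0$, independent of $d$ and $m$, such that with probability at least $1-CL^{-\eta}$,*
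$$\operatorname{err}(\mathcal Z,H_{\alpha,\boldsymbol\gamma,d})\le CL^{-\alpha+\frac12+\varepsilon}.$$

The proof is in the Appendix. The event does not depend on the data or on the model. Kernel interpolation attains the bound, so the weights are obtained from one $L\times L$ linear system.

## 4. Comparison to data compression with rank-1 lattices

### 4.1. Comparison of errors

We recall two known lower bounds, both immediate from (3.1).

First, for any $L$ nodes, an open interval of length $1/(L+1)$ is free of their first coordinates. A smooth bump on this interval gives
$$\operatorname{err}(\mathcal Z,H_{\alpha,\boldsymbol\gamma,d})\gtrsim L^{-\alpha+1/2},\qquad\operatorname{err}(\mathcal Z,\mathcal A_{\alpha,\boldsymbol\gamma,d})\gtrsim L^{-\alpha}.$$
So the exponents in Theorems 3.8 and 3.9 are optimal, and so is the limit of (1.1) as $r\to\infty$.

Second, let $\mathcal Z$ be a rank-1 lattice with generating vector $\mathfrak g$. By the pigeonhole principle there is $(h_1,h_2)\ne0$ with $|h_i|\le\sqrt L$ and $h_1\mathfrak g_1+h_2\mathfrak g_2\equiv0\pmod L$. The function $\sin(2\pi h_1x_1)+\sin(2\pi h_2x_2)$ vanishes on $\mathcal Z$. Hence the error is $\gtrsim L^{-\alpha/2}$ in both spaces; cf. [2].

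The table lists the rates in Korobov spaces.

| | $\alpha=2$ | $\alpha=3$ | $\alpha=4$ | $\alpha=8$ |
|---|---|---|---|---|
| Nets of order $\alpha$, weights of [5] | 0.67 | 0.75 | 0.80 | 0.89 |
| Lattices, weights of [9] | 0.56 | 1.04 | 1.53 | 3.52 |
| Limit for lattices with any weights | 1 | 1.5 | 2 | 4 |
| Nets of order $\alpha$, Theorem 3.3 | 1 | 1.7 | 2.5 | 6.1 |
| Nets of order $r\to\infty$ (optimal) | 1.5 | 2.5 | 3.5 | 7.5 |

Since $\kappa(\alpha,r)-\frac\alpha2=\frac{(\alpha-1)(r-2)}{2(r+2)}$, the nets already used in [5] are asymptotically better than every rank-1 lattice for all integers $\alpha>2$. This is the range in which the earlier bounds suggested the opposite.

### 4.2. Comparison of precomputation cost

Let $d$ be fixed and $N\ge L$. Up to logarithms, the cost per data point is $O(L^{1/(\alpha+1)})$ for the faster algorithm in [5], and $O(L^{1/2-1/(4\alpha)+\varepsilon})$ for the hyperbolic cross method in [9]. In Theorem 3.5 it is $O((\log L)^d)$, so the higher rate also comes with a lower asymptotic cost.

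Both earlier papers contain variants whose cost is polynomial in $d$, which Algorithm 1 does not achieve. We leave open whether the bound of Theorem 3.9 holds for an explicit net, and whether the factors $L^\varepsilon$ can be replaced by powers of $\log L$.

## Appendix

### Proof of Theorem 3.9

Here all constants are independent of $d$, and we may assume that $m$ is large. Almost surely no coordinate of a node ends in infinitely many consecutive ones, so (2.3) applies. Fix $s\in(\frac12,\min(1,\alpha))$. Let $\eta>0$ be small; in particular, let $s+\eta<\alpha$ and $2s/(1+\eta)-\eta>1$.

**Step 1: two scales of norms.** Put $\beta_i=\gamma_i^{1/(2\alpha)}$ and $\varrho(\mathbf k)=\prod_{k_i\ne0}2^{\mu(k_i)}/\beta_i$. Since $\sum_i\beta_i<\infty$, we have for each fixed $C_0\ge1$
$$\sum_{\mathbf k}\varrho(\mathbf k)^{-1-\eta}\lesssim1,\qquad C_0^{|u|}\lesssim\prod_{i\in u}\beta_i^{-\eta}.\tag{A.1}$$
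Define
$$|g|_x^2=\sum_{\mathbf k}\varrho(\mathbf k)^{2x}\,\widehat g(\mathbf k)^2,\qquad\|g\|_{(x)}^2=\sum_{\mathbf h}|g_{\mathbf h}|^2\prod_{h_i\ne0}\Bigl(\frac{|h_i|}{\beta_i}\Bigr)^{2x}.$$
Then $\|\cdot\|_{(\alpha)}$ is the Korobov norm.

For univariate functions of mean zero it is classical that $\sum_a4^{xa}\|\Delta_ag\|_2^2\lesssim\sum_h|h|^{2x}|g_h|^2$ if $0<x<1$, and that the converse holds if $0<x<\frac12$. Both follow from Schur's test, because the product of $\Delta_a$ and the $j$-th dyadic Fourier projection has norm $\lesssim\min(2^{j-a},2^{(a-j)/2})$. Tensorizing on each support $u$ and using (A.1) gives the first two of the inequalities
$$|g|_s\lesssim\|g\|_{(s+\eta)},\qquad\|g\|_{(1/2-\eta)}\lesssim|g|_{1/2},\qquad\|g\|_\infty\lesssim\|g\|_{(1/2+\eta)}.\tag{A.2}$$
The third follows from Cauchy–Schwarz. By the first, Walsh series of functions in the Korobov space converge absolutely.

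Put $\Theta=L^{1-3\eta}$ and, from now on, $K=\{\mathbf k:\varrho(\mathbf k)\le\Theta\}$. Levels in $K$ are at most $m$. By (A.1), $|K|\le L^{1-\eta}$, and the largest support size $u^*$ in $K$ is $o(m)$, uniformly in $d$. With $b=\lceil4/\eta\rceil$, it follows that
$$E:=\sum_{n\le bu^*}\binom mn=L^{o(1)}.$$

**Step 2: isolated frequencies.** Order the frequencies outside $K$ by increasing $\varrho$, and cut the list into blocks $X_1,X_2,\dots$ of size $\lfloor L^{1-\eta}\rfloor$. By (A.1), $\varrho\gtrsim\Theta n^{1/(1+\eta)}$ on $X_n$.

We use a standard argument from linear hashing. If $2^p$ elements of $X_n$ share a syndrome, then $p+1$ of them are affinely independent over $\mathbb F_2$. This has probability at most $L^{(1-\eta)(p+1)-p}\le L^{1-\eta p}$. Taking $p=\lceil(2+2\log_Ln)/\eta\rceil$ and summing over $n$, we find that with probability at least $1-2/L$ every syndrome occurs $\lesssim n^\eta$ times in $X_n$, for all $n$. Then
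$$\sum_{\mathbf h\notin K,\ \sigma(\mathbf h)=y}\varrho(\mathbf h)^{-2s}\lesssim\Theta^{-2s}\qquad\text{for all }y\in\mathbb F_2^m.$$

Let $g$ in the Korobov space vanish on $\mathcal Z$. By (2.3) and Cauchy–Schwarz, the sum of $\widehat g(\mathbf k)^2$ over the isolated $\mathbf k\in K$ is $\lesssim\Theta^{-2s}|g|_s^2$. Call a frequency *terminal* if it is isolated in $K$ or lies outside $K$. We conclude that
$$\sum_{\mathbf h\text{ terminal}}\varrho(\mathbf h)^{1+\eta}\,\widehat g(\mathbf h)^2\lesssim\Theta^{1+\eta-2s}|g|_s^2.\tag{A.3}$$

**Step 3: chains are short.** With probability at least $1-L^{-\eta}$, no nonzero element of $K$ has syndrome zero. For each non-terminal $\mathbf k$, fix a different $\mathbf k^*\in K$ with the same syndrome. There is a direction $i=i(\mathbf k)$ with $\mu(k_i)>\mu(k_i^*)$, since otherwise $\mathbf k\oplus\mathbf k^*\in K$. A *chain* is a sequence in which every member $\mathbf k$ except the last is non-terminal and is followed by an $i(\mathbf k)$-successor.

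Write $\mathbf k\preceq\mathbf h$ if both have the same support $u$, and $\mu(k_i)\le\mu(h_i)$ and $k_i\equiv h_i\pmod{2^{\mu(k_i)-1}}$ for all $i\in u$. Chains increase in this order. A frequency $\mathbf k\preceq\mathbf h$ is determined by $\mathbf h$ and its own shape. So for each $\mathbf h$ there are at most $E$ such frequencies in $K$.

Suppose that $b$ non-terminal members of one chain have the same direction $i$. The corresponding vectors $\mathbf k\oplus\mathbf k^*$ have syndrome zero. Their leading positions in coordinate $i$ are distinct, so they are linearly independent. There are at most $|K|E^b$ choices for these members and $|K|^b$ for their partners. The probability that such a configuration exists is therefore at most
$$|K|^{b+1}E^bL^{-b}\le L\,(EL^{-\eta})^b\le L^{-1}.$$
Outside this event, every chain has at most $bu^*$ non-terminal members.

A chain from $\mathbf k$ to $\mathbf h$ is determined by the levels of its intermediate members. Indeed, the current member fixes the direction, the next level then fixes the next shape, and that shape together with $\mathbf h$ fixes the next member. So there are at most $E$ chains from $\mathbf k$ to $\mathbf h$.

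**Step 4: the remaining frequencies.** Applying Lemma 3.7 repeatedly gives, for non-terminal $\mathbf k$,
$$|\widehat g(\mathbf k)|\le E\sum_{\mathbf h\succeq\mathbf k,\ \mathbf h\text{ terminal}}|\widehat g(\mathbf h)|.$$
For $\mathbf j\in\mathbb N_0^u$, exactly $2^{|\mathbf j|}$ frequencies $\mathbf h\succeq\mathbf k$ have a shape exceeding that of $\mathbf k$ by $\mathbf j$. Hence, by (A.1),
$$\varrho(\mathbf k)\sum_{\mathbf h\succeq\mathbf k}\varrho(\mathbf h)^{-1-\eta}=\varrho(\mathbf k)^{-\eta}(1-2^{-\eta})^{-|u|}\lesssim1.$$
Cauchy–Schwarz, summation over $\mathbf k$, and (A.3) now yield $|g|_{1/2}^2\lesssim E^3\Theta^{1+\eta-2s}|g|_s^2$.

**Step 5: passing to smoothness $\alpha$.** Put $x_0=\frac12-\eta$ and $x_1=s+\eta$. By Step 4 and (A.2),
$$\|g\|_{(x_0)}\le\lambda^{x_1-x_0}\|g\|_{(x_1)},\qquad\lambda=L^{-1+C_s\eta},$$
where $C_s$ depends only on $s$. For $g\ne0$, the function $x\mapsto\log\|g\|_{(x)}$ is convex by Hölder's inequality. Its slope over $[\frac12+\eta,\alpha]$ is therefore at least its slope over $[x_0,x_1]$, which is at least $\log(1/\lambda)$. Consequently
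$$\|g\|_\infty\lesssim\|g\|_{(1/2+\eta)}\le\lambda^{\alpha-1/2-\eta}\|g\|_{(\alpha)}.$$
For sufficiently small $\eta$, the theorem follows from (3.1). ∎
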